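\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}_T}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Diverse Client Sampling in Federated Learning:\\ A Short Convergence Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning the server hears from a few clients per round, and the way it samples them affects convergence. The main theorem of Wang, Guo, Lin and Tang, from which they derive the sampling rule DELTA, bounds the gradient norm under arbitrary unbiased sampling. We show that this theorem is false as stated, already for two quadratic clients. It lacks one term, the variance of the sampled gradient times the effective step size. We give a short proof of the theorem with this term restored, and show that the term is sharp up to an absolute factor. The proof uses two elementary lemmas, needs no dissimilarity assumption, and covers sampling with and without replacement at once. It also yields the original inequality under a stability condition, with a constant of optimal order, and the authors' rate for importance sampling.
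\end{abstract}

\section{Introduction}

Federated averaging (FedAvg)~\cite{fedavg} trains a shared model by letting $n$ out of $m$ clients take $K$ local gradient steps in each round. Sampling saves communication but adds variance. Importance sampling (FedIS) reduces this variance by favoring clients with large updates~\cite{chen}. Wang, Guo, Lin and Tang~\cite{delta} instead favor clients whose gradients are noisy or far from the global gradient, and call the resulting algorithm FedDELTA.

Their main result \cite[Theorem~3.5]{delta} asserts that, with local and global learning rates $\eta_L$ and $\eta$,
\begin{equation}\label{claim}
\min_{t<T}\E\norm{\nabla f(x_t)}^2\le\frac{f^0-f^*}{c\,\eta\eta_LKT}+\frac{\tilde\Phi}{c}.
\end{equation}
Here $c$ is a constant, and $\tilde\Phi$, recalled in~\eqref{phi}, contains the gradient diversity only with a factor $\eta_L^2$. Our aim is a simple proof of this result. \textbf{It cannot be proved at its stated strength, because it is false.} We therefore prove a corrected form and determine how much of~\eqref{claim} survives.

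\paragraph{Toy example and motivation.}
Take two clients $F_1(x)=x^2/2+x$ and $F_2(x)=x^2/2-x$ with exact gradients, so that $f(x)=x^2/2$. DELTA samples each with probability $1/2$. Let $n=K=1$, $\eta_L=1/100$, $\eta=100$ and $x_0=1$. Every learning rate condition of~\cite{delta} holds. Each round moves the model to the minimizer of the sampled client, so $|f'(x_t)|=1$ for all $t$. Yet $\tilde\Phi=10\eta_L^2$, and the proof in~\cite{delta} allows $c=0.4$. At $T=100$, inequality~\eqref{claim} reads $1\le0.015$. Shrinking $\eta_L$ with $\eta\eta_L=1$ and increasing $T$ rules out every other absolute constant.

\paragraph{Our contributions.}
\begin{itemize}
\item We prove~\eqref{claim} with $c=1/8$ and one added term, for every unbiased sampling design (Theorem~\ref{main}). The whole proof is Lemmas~\ref{client} and~\ref{step} and Appendix~\ref{appmain}. The same lemmas give the FedIS rate of \cite[Theorem~3.1]{delta} (Theorem~\ref{is}).
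\item We recover~\eqref{claim} with no added term in two settings: under a stability condition, with $c$ depending on the learning rates (Corollary~\ref{recover}), and after centering the server update, with $c=1/8$ (Corollary~\ref{center}).
\item We show by exactly solvable examples that these departures from the original statement are needed (Section~\ref{examples}).
\end{itemize}

\section{Related Work}

A partial participation term is a familiar part of nonconvex FedAvg bounds~\cite{scaffold,yang}. The results closest to Theorem~\ref{main} are the error decomposition of Jhunjhunwala et al.\ \cite[Theorem~1]{varp} for uniform sampling, and the bound of Fraboni et al.\ \cite[Theorem~1]{fraboni} for sampling weights with a prescribed covariance structure. That fluctuating aggregation weights can destabilize training is observed in~\cite{fraboni,zhang}. We do not claim these phenomena as new, although we know of no earlier counterexample to~\eqref{claim}.

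Client drift is usually bounded either by unrolling a recursion with ratio $1+1/(K-1)$~\cite{scaffold,reddi,delta}, or by a self-bounding inequality for a sum of squared distances, as in FedNova~\cite{nova}, on which \cite{varp,fraboni} build. Lemma~\ref{client} is the second idea carried out on unsquared $L^2$ norms. Lemma~\ref{step} is a variant of the descent lemma for biased SGD~\cite{biased}. Splitting an update into gradient, noise and drift is also standard; see~\cite{fft} for a recent instance under full participation.

The recent analysis of Wang, Huang, Johansson and Pu~\cite{abc} treats uniform sampling under a more general noise model than ours. It measures the sampling error along virtual local trajectories, which calls for a separate estimate of their dissimilarity. We measure it at the server model, where no such estimate is needed.

\section{Theoretical Analysis and the Corrected Sampling Bound}

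We minimize $f=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$, with $f^*=\inf f>-\infty$ and $f^0=f(x_0)$. Write
\[
\gamma=\eta\eta_LK,\qquad a=LK\eta_L,\qquad \G=\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(x_t)}^2,
\]
where $L$ is the smoothness constant below. A bound on $\G$ also bounds the minimum in~\eqref{claim}. We write $\E_t$ for expectation given the history before round $t$.

\paragraph{The algorithm.} Round $t$ of the method analyzed in~\cite{delta} has three steps.
\begin{enumerate}
\item From the history, the server chooses probabilities $p_i^t>0$. It draws a list $S_t$ of $n\le m$ clients in which client $i$ appears $np_i^t$ times in expectation.
\item Each draw $i\in S_t$ starts at $y_0=x_t$ and runs $y_{k+1}=y_k-\eta_Lg_k$ for $0\le k<K$, where $g_k$ is a stochastic gradient of $F_i$ at $y_k$. It returns $d_i=\frac1K\sum_{k<K}g_k$.
\item The server sets $x_{t+1}=x_t-\gamma v_t$, where $v_t=\frac1n\sum_{i\in S_t}d_i/(mp_i^t)$.
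\end{enumerate}
Step 1 includes $n$ independent draws from $p^t$, and any design without replacement with inclusion probabilities $np_i^t$. Call the design \emph{regular} if it is of the first kind, or of the second kind with pairwise nonpositively correlated inclusions. Uniform subsets are regular. Theorem~\ref{main} does not require regularity.

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{a1}
Every $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Local noise]\label{a2}
Given the past, a stochastic gradient of $F_i$ at $y$ has mean $\nabla F_i(y)$ and variance at most $\sigma_{L,i}^2\le\sigma_L^2$. Different runs use independent samples.
\end{assumption}
\begin{assumption}[Dissimilarity; used only for FedIS]\label{a3}
For all $x$, $\frac1m\sum_i\norm{\nabla F_i(x)}^2\le(A^2+1)\norm{\nabla f(x)}^2+\sigma_G^2$.
\end{assumption}

\subsection{Convergence Analysis of FedIS}

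FedIS reverses steps 1 and 2. All $m$ clients compute $d_i$, and the server then samples with $p_i^t\propto\norm{d_i}$. Clients with $d_i=0$ are omitted, and $v_t=0$ if all $d_i$ vanish.

\begin{theorem}[Rate of FedIS]\label{is}
Let Assumptions~\ref{a1}--\ref{a3} hold and let the design be regular. Take $\eta_L=1/(\sqrt TKL)$, $\eta=\sqrt{Kn}$ and $T\ge\max\{nK,\,16(A^2+1),\,1600(A^2+1)^2K/n\}$. Then
\[
\G\le\frac{4L(f^0-f^*)}{\sqrt{nKT}}+\frac{20(\sigma_L^2+K\sigma_G^2)}{\sqrt{nKT}}+\frac{8(\sigma_L^2+K\sigma_G^2)}{KT}.
\]
\end{theorem}

This is the large-$T$ rate of \cite[Theorem~3.1 and Appendix~D]{delta}, with explicit constants. The proof is in Appendix~\ref{appis}.

\subsection{A Corrected Convergence Analysis for FedDELTA}

For numbers $z_1,\dots,z_m$, put
\[
Q_t[z_i]=\sum_{i=1}^m\frac{z_i}{m^2p_i^t},\qquad \rho_t=Q_t[1].
\]
By Cauchy--Schwarz $\rho_t\ge1$, with equality for uniform probabilities. The gradient diversity is $\zeta_{i,t}=\norm{\nabla F_i(x_t)-\nabla f(x_t)}$. In this notation the variance term of~\cite{delta} for sampling with replacement is
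\begin{equation}\label{phi}
\tilde\Phi_t=\frac{5a^2}{2K}\,Q_t\big[\sigma_{L,i}^2+4K\zeta_{i,t}^2\big]+\frac{L\gamma}{2nK}\,Q_t\big[\sigma_{L,i}^2\big].
\end{equation}
Without replacement, \cite{delta} multiplies the first summand by $m/n\ge1$. Our upper bounds use the smaller quantity~\eqref{phi} in both cases. We also need the mean square of what~\cite{delta} calls the update gap:
\[
e_t=\frac1n\sum_{i\in S_t}\frac{\nabla F_i(x_t)}{mp_i^t}-\nabla f(x_t),\qquad \chi_t^2=\E_t\norm{e_t}^2.
\]
Let $\tilde\Phi$ and $\chi^2$ denote the averages of $\E\tilde\Phi_t$ and $\E\chi_t^2$ over $0\le t<T$.

\begin{theorem}[Corrected bound for FedDELTA]\label{main}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Suppose that $L\gamma\le1$, and that $16a^2\rho_t\le1$ in every round. Then, with or without replacement,
\begin{equation}\label{bound}
\G\le\frac{4(f^0-f^*)}{\eta\eta_LKT}+8\tilde\Phi+4L\gamma\chi^2.
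\end{equation}
\end{theorem}

The proof is in Appendix~\ref{appmain}.

\begin{remark}[Learning rates]\label{rates}
The condition $L\gamma\le1$ is that of~\cite{delta}. The proof in \cite[Appendix~E.2]{delta} requires $40(A^2+1)a^2\rho_t<1$, with a further factor $m/n$ on the left without replacement. Our condition is weaker. The printed statement has $\sqrt K$ in place of $K$ and reads $40KL^2\eta_L^2(m/n)\rho_t<1$. Proposition~\ref{ex3} shows that this is not enough.
\end{remark}

\begin{remark}[Where the original argument fails]
It applies smoothness to the surrogate $\tilde f_{S_t}=\frac1n\sum_{i\in S_t}F_i/(mp_i^t)$ and then replaces $\E\tilde f_{S_t}(x_{t+1})$ by $\E f(x_{t+1})$. These differ, since $x_{t+1}$ depends on $S_t$. In the toy example they equal $-1/2$ and $1/2$.
\end{remark}

\begin{remark}[What makes the proof short]
The drift is controlled by one linear inequality, $R\le a(u_i+R)$, so there is no recursion to unroll. The descent step allows the drift and the sampling error to be arbitrarily correlated. Jensen's inequality then handles the sampled drift using only the expected number of times each client is drawn. This removes the surrogate objective, the joint inclusion probabilities, and the separate treatment of the two sampling modes.
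\end{remark}

For regular designs the new term merges with $\tilde\Phi$. Let $\Psi$ be the time average of $\E\Psi_t$, where
\[
\Psi_t=\tilde\Phi_t+\frac{2L\gamma}{n}Q_t[\zeta_{i,t}^2]
=\Big(\frac{5a^2}{2K}+\frac{L\gamma}{2nK}\Big)Q_t\big[\sigma_{L,i}^2+4K\zeta_{i,t}^2\big].
\]

\begin{corollary}[The original inequality]\label{recover}
In Theorem~\ref{main}, suppose also that the design is regular and that $32L\gamma(\rho_t-1)\le n$ in every round. Then
\[
\G\le\frac{8(f^0-f^*)}{\gamma T}+16\Psi.
\]
In particular, \eqref{claim} holds with $c=1/(16+4\kappa)$, where $\kappa=\eta/(nLK\eta_L)$.
\end{corollary}

Under these hypotheses, \eqref{claim} thus holds with $c=1/20$ whenever $\eta\le nLK\eta_L$. For larger $\eta$, the order $1/\kappa$ is optimal by Proposition~\ref{ex1}.

\subsection{The Resulting Sampling Strategy}

\begin{corollary}[Sampling probabilities and rate]\label{opt}
Suppose that $r_{i,t}=(\sigma_{L,i}^2+4K\zeta_{i,t}^2)^{1/2}>0$. Then $\Psi_t$ is minimized by $p_i^t\propto r_{i,t}$. Use these probabilities in a regular design, under Assumptions~\ref{a1} and~\ref{a2}, and suppose that $\zeta_{i,t}\le\zeta_G$ and $\rho_t\le\rho$. For $\eta_L=1/(\sqrt TKL)$, $\eta=\sqrt{Kn}$ and $T\ge\max\{nK,\,16\rho,\,1024(\rho-1)^2K/n\}$,
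\[
\G\le\frac{8L(f^0-f^*)}{\sqrt{nKT}}+\frac{8(\sigma_L^2+4K\zeta_G^2)}{\sqrt{nKT}}+\frac{40(\sigma_L^2+4K\zeta_G^2)}{KT}.
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{appcor}. The form $p_i^t\propto(\alpha_1\zeta_{i,t}^2+\alpha_2\sigma_{L,i}^2)^{1/2}$ of the DELTA rule therefore survives, with different coefficients. The rate claimed in \cite[Corollary~3.9]{delta} lacks the term $K\zeta_G^2/\sqrt{nKT}$, which Proposition~\ref{ex1} shows to be necessary.

\section{A Centered Algorithm That Meets the Original Bound}

The idealized DELTA rule is computed from all the gradients $\nabla F_i(x_t)$. A server that has these gradients also knows $e_t$ and can subtract it. This is the control variate of SVRG~\cite{svrg}, applied at the server as in FedVARP~\cite{varp}.

\begin{corollary}[Centered FedDELTA]\label{center}
Replace step 3 by $x_{t+1}=x_t-\gamma(v_t-e_t)$. Under the hypotheses of Theorem~\ref{main}, inequality~\eqref{claim} holds with $c=1/8$.
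\end{corollary}

The proof is in Appendix~\ref{appmain}. This identifies an algorithm for which $\tilde\Phi$ is a valid error bound. It is not a practical proposal, since it needs every client's gradient.

\section{Counterexamples}\label{examples}

All examples use exact gradients and
\[
F_i(x)=x^2/2+b_ix\quad(x\in\mathbb R),\qquad \textstyle\sum_ib_i=0.
\]
Thus $L=1$, $f'(x)=x$ and $\zeta_{i,t}=|b_i|$. Assumption~\ref{a3} holds, even client by client, with $A=1$ and $\sigma_G^2=2\max_ib_i^2$. In each example $\tilde\Phi_t$ is deterministic and constant, so it does not matter how the time index in~\eqref{claim} is interpreted. For fixed probabilities and fixed $\gamma\le1$, all conditions in Remark~\ref{rates} hold once $\eta_L$ is small. The proofs are in Appendix~\ref{appex}.

\begin{proposition}[The added term is necessary]\label{ex1}
Let half of the $b_i$ equal $\zeta>0$ and half equal $-\zeta$, so that the DELTA probabilities are uniform. Use independent draws, or uniform subsets with $n<m$. If $\gamma\le1$, $a\le1/4$ and $x_0^2\ge\gamma\chi^2$, then
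\[
\E|f'(x_t)|^2\ge\tfrac38\gamma\chi^2\quad\text{for all }t\ge0.
\]
Consequently:
\begin{enumerate}
\item[(i)] In either sampling mode, \eqref{claim} holds for no absolute constant $c$. With replacement, its validity for all $T$ forces $c\le27/\kappa$.
\item[(ii)] For $\eta_L=1/(\sqrt TK)$ and $\eta=\sqrt{Kn}$, there is no absolute constant $C$ such that, for every $x_0$ and all large $T$,
\[
\min_{t<T}\E|f'(x_t)|^2\le C\Big(\frac{f^0-f^*+\sigma_L^2}{\sqrt{nKT}}+\frac{\sigma_L^2+4K\zeta^2}{KT}\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proposition}[A stability condition is necessary]\label{ex2}
Let all $b_i=0$, $K=1$ and $x_0\ne0$. Sample with replacement from fixed probabilities satisfying $\gamma(\rho_t-1)\ge2n$. Then for every $c>0$, inequality~\eqref{claim} fails for all large $T$.
\end{proposition}

One instance is $m=2$, $n=\gamma=1$ and $p=(1/20,19/20)$. So letting $c$ depend on the learning rates does not by itself rescue~\eqref{claim}.

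\begin{proposition}[The printed local learning rate is too large]\label{ex3}
Let $m=n=1$ and $x_0=1$, so that $\tilde\Phi=\chi^2=0$. For every $T$ there are $K,\eta,\eta_L$ with $\gamma=1$ and $40K\eta_L^2<1$ for which \eqref{claim} forces $c\le2/T$.
\end{proposition}

\section{Conclusions, Limitations, and Future Work}

The FedDELTA bound becomes true, and has a short proof, once the update gap is included. At the learning rates of~\cite{delta}, diverse sampling can reduce the coefficient of the leading heterogeneity term but does not remove that term.

Our counterexamples concern the stated guarantees and say nothing about the experiments in~\cite{delta}. The probabilities in Corollary~\ref{opt} minimize an upper bound, not the actual error. Theorem~\ref{main} allows probabilities computed from stale gradients, as in the practical algorithms of~\cite{delta}, but bounding $\rho_t$ for those rules remains a separate question.

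\appendix

\section{Techniques}

Both lemmas use only Assumptions~\ref{a1} and~\ref{a2}. Write $\norm X_{L^2}=(\E\norm X^2)^{1/2}$.

\begin{lemma}[One client]\label{client}
Let $a\le1/4$. For a run of client $i$ from a fixed point $x$, put $u_i^2=\norm{\nabla F_i(x)}^2+\sigma_{L,i}^2/K$. Then $d_i=\nabla F_i(x)+N_i+D_i$, where
\[
\E N_i=0,\qquad \E\norm{N_i}^2\le\sigma_{L,i}^2/K,\qquad \E\norm{D_i}^2\le2a^2u_i^2,\qquad \E\norm{d_i}^2\le2u_i^2.
\]
\end{lemma}

\begin{proof}
Write $g_k=\nabla F_i(x)+\varepsilon_k+\delta_k$, where $\delta_k=\nabla F_i(y_k)-\nabla F_i(x)$. Let $N_i$ and $D_i$ be the averages of $\varepsilon_k$ and $\delta_k$ over $k<K$. The $\varepsilon_k$ are martingale differences, hence centered and orthogonal. This gives the claims on $N_i$.

Let $R=\max_{k<K}\norm{\delta_k}_{L^2}$, which is finite because each step preserves square integrability. For $k\le K$, orthogonality and the triangle inequality give
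\[
\Big\lVert\sum_{j<k}g_j\Big\rVert_{L^2}\le\big(k^2\norm{\nabla F_i(x)}^2+k\sigma_{L,i}^2\big)^{1/2}+kR\le K(u_i+R).
\]
Since $\norm{\delta_k}\le L\eta_L\norm{\sum_{j<k}g_j}$, we get $R\le a(u_i+R)$. Hence $u_i+R\le u_i/(1-a)\le\sqrt2\,u_i$. It follows that $\norm{D_i}_{L^2}\le R\le\sqrt2\,au_i$ and $\norm{d_i}_{L^2}\le u_i+R\le\sqrt2\,u_i$.
\end{proof}

\begin{lemma}[One server step]\label{step}
Let $L\gamma\le1$ and $v=\nabla f(x)+M+D$, where $M$ and $D$ are square integrable, possibly dependent, and $\E M=0$. Then
\[
\tfrac12\norm{\nabla f(x)}^2\le\frac{f(x)-\E f(x-\gamma v)}{\gamma}+\E\norm D^2+L\gamma\,\E\norm M^2.
\]
\end{lemma}

\begin{proof}
Put $h=\nabla f(x)$. Smoothness gives $f(x-\gamma v)\le f(x)-\gamma\langle h,v\rangle+\frac{L\gamma^2}2\norm v^2$. Expanding and using $\E M=0$,
\[
\frac{\E f(x-\gamma v)-f(x)}\gamma\le-\Big(1-\frac{L\gamma}2\Big)\norm h^2-(1-L\gamma)\E\langle h,D\rangle+\frac{L\gamma}2\E\norm{M+D}^2.
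\]
Now use $-2\langle h,D\rangle\le\norm h^2+\norm D^2$ and $\norm{M+D}^2\le2\norm M^2+2\norm D^2$. The coefficient of $\norm h^2$ becomes $-1/2$, and that of $\E\norm D^2$ becomes $(1+L\gamma)/2\le1$.
\end{proof}

\section{Convergence of FedDELTA: Proof of Theorem~\ref{main}}\label{appmain}

Since $\rho_t\ge1$, we have $a\le1/4$. The bound on $\rho_t$ also bounds the weights $1/(mp_i^t)$, so all iterates are square integrable and all expectations below are finite.

Fix a round and condition on its history. By step 1, $\E_te_t=0$, and for any numbers $z_i$ determined by the history,
\begin{equation}\label{count}
\E_t\,\frac1n\sum_{i\in S_t}\frac{z_i}{(mp_i^t)^2}=Q_t[z_i].
\end{equation}
By Lemma~\ref{client}, $v_t=\nabla f(x_t)+M+D$ with
\[
M=e_t+\frac1n\sum_{i\in S_t}\frac{N_i}{mp_i^t},\qquad D=\frac1n\sum_{i\in S_t}\frac{D_i}{mp_i^t}.
\]
Given $S_t$, the vector $e_t$ is fixed and the $n$ noise terms are independent and centered. So $\E_tM=0$, and by~\eqref{count},
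\[
\E_t\norm M^2\le\chi_t^2+\frac1{nK}Q_t[\sigma_{L,i}^2].
\]
Jensen's inequality, \eqref{count} and $\norm{\nabla F_i(x_t)}^2\le2\norm{\nabla f(x_t)}^2+2\zeta_{i,t}^2$ give
\[
\E_t\norm D^2\le2a^2Q_t[u_i^2]\le4a^2\rho_t\norm{\nabla f(x_t)}^2+\frac{2a^2}KQ_t\big[\sigma_{L,i}^2+2K\zeta_{i,t}^2\big].
\]
Insert both bounds in Lemma~\ref{step}, use $4a^2\rho_t\le1/4$, and compare with~\eqref{phi}:
\[
\tfrac14\norm{\nabla f(x_t)}^2\le\frac{f(x_t)-\E_tf(x_{t+1})}\gamma+2\tilde\Phi_t+L\gamma\chi_t^2.
\]
Taking expectations and averaging over $t$ proves~\eqref{bound}. \qed

\paragraph{Proof of Corollary~\ref{center}.}
Centering deletes $e_t$ from $M$, and hence $\chi_t^2$ from the argument above. \qed

\begin{remark}[Repeated clients]
As in the variance computation of \cite[Appendix~E.2.1]{delta}, a client drawn twice performs two independent runs. One may instead reuse a single run. The multiplicity of client $i$ is binomial, with second moment at most $np_i^t+(np_i^t)^2$. The bound on $\E_t\norm M^2$ then grows by at most $\sigma_L^2/(mK)$, and~\eqref{bound} by at most $4L\gamma\sigma_L^2/(mK)$.
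\end{remark}

\section{Regular Designs: Proofs of Corollaries~\ref{recover} and~\ref{opt}}\label{appcor}

The following estimate is a form of the classical variance calculation for samples of fixed size~\cite{yg}.

\begin{lemma}[Sampling variance]\label{var}
Let $S$ be a regular design with probabilities $p_i$. For fixed vectors $h_1,\dots,h_m$ with mean $\bar h$, put $z_i=h_i/(mp_i)-\bar h$. Then
\[
\E\Big\lVert\frac1n\sum_{i\in S}z_i\Big\rVert^2\le\frac2n\sum_ip_i\norm{z_i}^2\le\frac2n\sum_i\frac{\norm{h_i}^2}{m^2p_i}.
\]
\end{lemma}

\begin{proof}
We have $\sum_ip_iz_i=0$, and the second inequality bounds a variance by a second moment. For independent draws the left side equals $\frac1n\sum_ip_i\norm{z_i}^2$.

Without replacement, let $(c_{ij})$ be the covariance matrix of the inclusion indicators. Its rows sum to zero because $|S|=n$, and its off-diagonal entries are nonpositive. So $\sum_j|c_{ij}|=2c_{ii}\le2np_i$, and
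\[
\E\Big\lVert\sum_{i\in S}z_i\Big\rVert^2=\sum_{i,j}c_{ij}\langle z_i,z_j\rangle\le\sum_{i,j}|c_{ij}|\,\norm{z_i}^2\le2n\sum_ip_i\norm{z_i}^2.\qedhere
\]
\end{proof}

\paragraph{Proof of Corollary~\ref{recover}.}
Apply Lemma~\ref{var} to $h_i=\nabla F_i(x_t)$, writing
\[
z_i=\Big(\frac1{mp_i^t}-1\Big)\nabla f(x_t)+\frac{\nabla F_i(x_t)-\nabla f(x_t)}{mp_i^t}.
\]
Since $\sum_ip_i^t(1/(mp_i^t)-1)^2=\rho_t-1$, we obtain
\[
4L\gamma\chi_t^2\le\frac{16L\gamma}n\Big((\rho_t-1)\norm{\nabla f(x_t)}^2+Q_t[\zeta_{i,t}^2]\Big)\le\frac12\norm{\nabla f(x_t)}^2+\frac{16L\gamma}nQ_t[\zeta_{i,t}^2].
\]
Substituting in~\eqref{bound} and moving $\G/2$ to the left gives the first claim. For the second, $Q_t[\zeta_{i,t}^2]\le\tilde\Phi_t/(10a^2)$ and $\kappa=L\gamma/(na^2)$, so $\Psi_t\le(1+\kappa/5)\tilde\Phi_t$. \qed

\paragraph{Proof of Corollary~\ref{opt}.}
By Cauchy--Schwarz, $Q_t[r_{i,t}^2]\ge(\frac1m\sum_ir_{i,t})^2$, with equality for $p_i^t\propto r_{i,t}$. This minimum is at most $\sigma_L^2+4K\zeta_G^2$. The learning rates give $a^2=1/T$ and $L\gamma=\sqrt{nK/T}$. The lower bound on $T$ then ensures the hypotheses of Corollary~\ref{recover}, and substitution gives the rate. \qed

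\section{Convergence of FedIS: Proof of Theorem~\ref{is}}\label{appis}

Here $a=T^{-1/2}\le1/4$ and $L\gamma=\sqrt{nK/T}\le1$. The iterates are square integrable because $\norm{v_t}\le\frac1m\sum_i\norm{d_i}$. Let bars denote averages over all $m$ clients, and put $U=\frac1m\sum_iu_i^2$ at $x=x_t$. Then
\[
v_t=\nabla f(x_t)+M+\bar D,\qquad M=(v_t-\bar d)+\bar N.
\]
Given all local runs, $v_t-\bar d$ is centered. By Lemma~\ref{var}, with sums restricted to $d_i\ne0$, its second moment is at most $\frac2n(\frac1m\sum_i\norm{d_i})^2\le\frac2{nm}\sum_i\norm{d_i}^2$. Lemma~\ref{client} therefore gives
\[
\E_tM=0,\qquad \E_t\norm M^2\le\frac{4U}n+\frac Um\le\frac{5U}n,\qquad \E_t\norm{\bar D}^2\le2a^2U.
\]
Put $\theta=2a^2+5L\gamma/n=2/T+5\sqrt{K/(nT)}$. By Lemma~\ref{step} and Assumption~\ref{a3},
\[
\tfrac12\norm{\nabla f(x_t)}^2\le\frac{f(x_t)-\E_tf(x_{t+1})}\gamma+\theta\Big((A^2+1)\norm{\nabla f(x_t)}^2+\sigma_G^2+\frac{\sigma_L^2}K\Big).
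\]
The bound on $T$ gives $\theta(A^2+1)\le1/4$. Averaging yields $\G\le4(f^0-f^*)/(\gamma T)+4\theta(\sigma_G^2+\sigma_L^2/K)$, which is the claim. \qed

\section{Proofs for the Counterexamples}\label{appex}

Each local step multiplies $y_k+b_i$ by $1-\eta_L$. Hence
\begin{equation}\label{quad}
d_i=\beta(x_t+b_i),\qquad \beta=\frac1K\sum_{k<K}(1-\eta_L)^k=\frac{1-(1-\eta_L)^K}{K\eta_L}.
\end{equation}

\paragraph{Proof of Proposition~\ref{ex1}.}
Here $e_t=\frac1n\sum_{i\in S_t}b_i$ is centered and independent of $x_t$. Its variance is $\chi^2=\zeta^2/n$ with replacement and $\chi^2=\frac{m-n}{m-1}\zeta^2/n$ without. Bernoulli's inequality gives $1-a\le\beta\le1$, so $s=\gamma\beta$ lies in $[3\gamma/4,\gamma]$. By~\eqref{quad}, $x_{t+1}=(1-s)x_t-se_t$, and therefore
\[
\E x_{t+1}^2=(1-s)^2\,\E x_t^2+s^2\chi^2.
\]
This nondecreasing affine map has the fixed point $s\chi^2/(2-s)\in[\frac38\gamma\chi^2,\gamma\chi^2]$. The sequence starts at or above that point, so it stays at or above it.

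For (i), we have $\tilde\Phi=10a^2\zeta^2$, or $m/n$ times this in the version of~\cite{delta} without replacement. Letting $T\to\infty$ in~\eqref{claim} gives $\frac38\gamma\chi^2\le\tilde\Phi/c$. For fixed $c$ and $\gamma$, this fails as $\eta_L\to0$. With replacement it reads $c\le80/(3\kappa)$.

For (ii), fix $x_0\ne0$. Since $\gamma=\sqrt{nK/T}$ and $a=T^{-1/2}$, the lower bound applies for all large $T$. Multiplying the proposed inequality by $\sqrt T$ and letting $T\to\infty$ gives $\frac38\sqrt{nK}\,\chi^2\le Cx_0^2/(2\sqrt{nK})$. This fails for small $x_0$. \qed

\paragraph{Proof of Proposition~\ref{ex2}.}
We have $x_{t+1}=(1-\gamma W_t)x_t$, where $W_t=\frac1n\sum_{i\in S_t}1/(mp_i)$ is independent of $x_t$, with mean $1$ and variance $(\rho_t-1)/n$. Thus
\[
\E(1-\gamma W_t)^2=(1-\gamma)^2+\gamma^2(\rho_t-1)/n\ge1+\gamma^2,
\]
and $\E x_t^2\ge x_0^2$ for all $t$. Since $\tilde\Phi=0$, the right side of~\eqref{claim} tends to zero. \qed

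\paragraph{Proof of Proposition~\ref{ex3}.}
Take $K=(14T)^2$, $\eta_L=1/(98T)$ and $\eta=1/(2T)$. Then $\gamma=1$ and $40K\eta_L^2=40/49$. By~\eqref{quad}, $\gamma\beta\le\eta$, so $x_t\ge(1-\eta)^t\ge1/2$ for $t\le T$. Inequality~\eqref{claim} then gives $1/4\le1/(2cT)$. \qed

\begin{remark}[Positive noise]
Assumption~2 of~\cite{delta} is worded with $\sigma_{L,i}>0$. Adding independent symmetric noise $\pm\sigma$ to every gradient can only increase $\E x_t^2$ in these linear recursions. It keeps the DELTA probabilities uniform in Proposition~\ref{ex1}, and it changes $\tilde\Phi$ continuously. Every strict violation above therefore persists for small $\sigma>0$.
\end{remark}

\end{document}
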